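# The complexity of split feasibility problems with an analytic operator: sharp bounds and a converse to quasilinearity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the number of oracle calls needed to find an $\varepsilon$-solution of a solvable problem $x\in C$, $F(x)\in Q$. Here $C$ is the solution set of a monotone equilibrium problem on a compact convex subset of $\mathbb R^n$, accessed by its resolvent, $Q$ is a closed convex set accessed by projections, and $F$ is a known real analytic operator. Let $\nu$ be the least number of parameters in a family of affine subspaces which fills the domain and on each of which $F$ is linear-fractional. With no convexity or genericity assumption on $F$, we prove that $O(\varepsilon^{-\nu}\log(1/\varepsilon))$ calls suffice and that, for $\nu\ge2$, even randomized methods need $\Omega(\varepsilon^{-\lfloor\nu/2\rfloor/2})$ calls. Neither exponent can be improved for any $\nu\ge1$. We also determine all analytic operators of logarithmic complexity, and show that every other one needs $\Omega(\varepsilon^{-1/2})$ calls. When $Q$ ranges over boxes, the complexity is logarithmic exactly if the components of $F$ are piecewise quasilinear. Constants depend on the operator and the domain, and arithmetic operations are not counted.

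**Keywords** Nonlinear split feasibility · Equilibria · Oracle complexity · Quasilinearity · Linear-fractional operator

## 1 Introduction

The split feasibility problem of Censor and Elfving [5] asks for a point of a convex set $C$ whose image under a linear operator belongs to a convex set $Q$. Jointly constrained Nash models lead to the nonlinear version

$$\text{Find } x\in C \text{ such that } F(x)\in Q, \qquad (NSEP)$$

where $C$ is the solution set of the equilibrium problem

$$\text{Find } x\in K \text{ such that } f(x,y)\ge0\quad\forall y\in K. \qquad (EP)$$

For linear $F$ the problem is convex, and projection methods such as [4] apply. Less is known for nonlinear $F$. Li, Han and Zhang [14] assume that a merit function is convex, and the method of Xu et al. [19] seeks stationary points. The papers [10,16] allow nonconvex sets but keep the operator linear. Yen, Huyen and Muu [20] identified a nonlinear class that can be treated by subgradient steps: $f$ is paramonotone, $Q$ is a box, and the components of $F$ are quasilinear. Their iterates converge to a solution or to an equilibrium which is stationary for the residual.

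That result raises two questions. Is quasilinearity a convenience of the proof, or is it what makes the problem tractable? And which nonlinear operators remain tractable when $Q$ is not a box?

We answer both questions for analytic operators, in terms of the number $N(\varepsilon)$ of oracle calls needed to reach accuracy $\varepsilon$. Let $\nu=\nu(F)$ be the least number of parameters that must be fixed to make $F$ linear-fractional (Definition 1). Our results are as follows.

1. If $Q$ ranges over all closed convex sets, then
$$c\,\varepsilon^{-\lfloor\nu/2\rfloor/2}\le N(\varepsilon)\le c'\,\varepsilon^{-\nu}\log(1/\varepsilon),$$
the lower bound being asserted for $\nu\ge2$. In particular, if any method needs only $O(\varepsilon^{-\kappa})$ calls, then $\nu\le4\kappa+1$, whatever the dimensions.
2. Both exponents are best possible for every $\nu\ge1$. The lower one is attained up to a logarithm. The upper one is approached by operators with quasilinear components, with $Q$ a fixed linear subspace.
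3. Either $N(\varepsilon)=O(\log(1/\varepsilon))$ or $N(\varepsilon)\ge c\,\varepsilon^{-1/2}$, and we list the operators of the first kind. For boxes, they are those which satisfy the quasilinearity assumption of [20] piecewise.

A single deterministic algorithm gives all the upper bounds. It needs neither $\nu$ nor paramonotonicity, but it evaluates resolvents, which is a stronger oracle than the subgradients used in [20].

It is well known that low-dimensional nonconvexity is *sufficient* for efficient global optimization. Vavasis [18] treats quadratic programs with few negative eigenvalues, and Depetrini and Locatelli [7] treat few linear ratios. Recently Pirani [17] bounded the number of cuts in DC programming through the rank of a constant majorant of the Hessians. Our main point is the converse, for vector-valued operators with arbitrary degeneracies: a fast method exists only if such a structure is present, provided that the subspaces are allowed to rotate and the pieces to be fractional.

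Several tools are borrowed. The algorithm is a version with tolerances of the centerpoint method of Basu and Oertel [2], and its comparison with an optimal method follows the halving argument of exact learning [13]. Hiding a solution in one of many caps is a classical device [8,15]. The geometric part uses the flatness of the fibres of a Gauss map [11,12] and an observation on matrix spaces of bounded rank [9]. The linear-fractional case of our classification is a local form of the fundamental theorem of projective geometry; see also [1]. We prove the versions that we need.

Section 2 collects definitions and known facts. Section 3 contains the algorithm and the main theorem. Section 4 proves sharpness and discusses a jointly constrained Nash model.

## 2 Preliminaries

Throughout, $U\subseteq\mathbb R^n$ is open and convex, and $K\subset U$ is compact and convex with nonempty interior. A *flat* is an affine subspace. The projection onto a nonempty closed convex set $D$ is denoted by $P_D$. Recall that $p=P_D(x)$ if and only if $p\in D$ and $\langle x-p,z-p\rangle\le0$ for all $z\in D$.

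We use three known results.

**Lemma 1** (Helly) *If finitely many convex subsets of $\mathbb R^k$ have empty intersection, then at most $k+1$ of them already have empty intersection.*

**Lemma 2** ([6]) *Let $f:K\times K\to\mathbb R$ be monotone, with $f(x,x)=0$, $f(x,\cdot)$ convex and lower semicontinuous, and $f(\cdot,y)$ upper semicontinuous. For every $x$ there is a unique $z=T(x)\in K$ such that*
$$f(z,y)+\langle z-x,y-z\rangle\ge0\quad\forall y\in K.$$
*The resolvent $T$ is firmly nonexpansive, and its fixed points are the solutions of (EP).*

**Lemma 3** ([3]) *A linear image of a bounded semianalytic set is subanalytic, and its closure is subanalytic of the same dimension. A compact subanalytic set of dimension $k$ is the image of a compact $k$-dimensional analytic manifold under an analytic map.*

A function on a convex set is *quasilinear* if its sublevel and superlevel sets are convex. This holds if it is monotone along every segment. A map is *linear-fractional* on a convex set if it equals $L/q$, where $L$ is an affine map and $q$ is an affine function which is positive on that set. All components share the denominator $q$, so every linear combination of them is quasilinear.

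Let $G:U\to\mathbb R^p$ be analytic. We call a flat $Y$ *fractional* for $G$ if $Y\cap U\ne\emptyset$ and $G$ is linear-fractional on $Y\cap U$.

**Definition 1** The *parameter number* $\nu(G)$ is the least integer $\nu\ge0$ for which there are a bounded set $\Theta\subset\mathbb R^\nu$ and fractional flats $Y_t$, $t\in\Theta$, such that

(i) the coefficients of the affine map $P_{Y_t}$ are Lipschitz functions of $t$;

(ii) $K\cap\bigcup_tY_t$ is dense in $K$.

Points are fractional flats, so $\nu(G)\le n$. Moreover, $\nu(G)=0$ exactly when $G$ is linear-fractional on $U$.

**Definition 2** The map $G$ is *elementary* if one of the following holds:

(a) $G$ is linear-fractional on $U$;

(b) $G=a+b\varphi$, where $a,b\in\mathbb R^p$, $\varphi:U\to\mathbb R$ is analytic, and every point of $U$ lies on a hyperplane $Y$ such that $\varphi$ is constant on $Y\cap U$.

**Lemma 4** *Let $Y$ be a flat, and let $q$ and $L$ be affine. If $q>0$ and $qG=L$ on a nonempty relatively open subset of $Y\cap U$, then $Y$ is fractional.*

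*Proof* By analyticity, $qG=L$ on all of $Y\cap U$. If $q$ has no zero there, we are done. Otherwise $L$ vanishes on an open piece of the hyperplane $\{q=0\}$ of $Y$. Then $L$ is $q$ times a constant vector, and $G$ is constant on $Y\cap U$. □

## 3 Algorithm and its complexity analysis

We consider Problem (NSEP) under the following assumptions.

(A1) $Q=Q_1\times\dots\times Q_r$, where $Q_j\subseteq\mathbb R^{m_j}$ is closed and convex, and $m=\sum_jm_j$.

(A2) $F=(F^1,\dots,F^r)$, where each block $F^j:U\to\mathbb R^{m_j}$ is analytic.

(A3) $C$ is the fixed point set of a map $T:K\to\mathbb R^n$ satisfying
$$\langle x-T(x),z-T(x)\rangle\le0\quad\forall x\in K,\ z\in C.$$

(A4) The problem has a solution.

The case $r=1$ allows an arbitrary closed convex $Q$, and the case $m_1=\dots=m_r=1$ gives the boxes of [20]. Assumption (A3) holds for the resolvent in Lemma 2.

Put $F^0(x)=x$, $Q_0=C$, $T_0=T$, and $T_j=P_{Q_j}$ for $j\ge1$. A point $x\in K$ is an *$\varepsilon$-solution* if
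$$\|F^j(x)-T_j(F^j(x))\|\le\varepsilon,\qquad j=0,\dots,r.$$
When $T$ is continuous, all cluster points of $\varepsilon$-solutions as $\varepsilon\to0$ solve (NSEP).

A method knows $F$ and $K$. A *call* evaluates $T$ at a point of $K$, or one of the projections $P_{Q_j}$ at any point. We denote by $N(\varepsilon)$ the least $R$ such that some randomized method making at most $R$ calls returns an $\varepsilon$-solution with probability at least $2/3$, on every solvable instance with $T=P_C$ and $C\subseteq K$ closed and convex. We may assume that such a method stops within $R$ calls and returns a point of $K$ whatever the replies.

Constants may depend on $F$ and $K$, but not on $C$, $Q$ or $\varepsilon$. Estimates are meant for sufficiently small $\varepsilon$. We fix a common Lipschitz constant $\Lambda$ of $F^0,\dots,F^r$ on a compact convex neighbourhood of $K$ in $U$.

**Remark 1** Our upper bounds hold for every $T$ satisfying (A3), while the lower bounds use only $T=P_C$. The latter is the resolvent on $K$ of the paramonotone bifunction
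$$f(x,y)=\operatorname{diam}(K)\,\big(\operatorname{dist}(y,C)-\operatorname{dist}(x,C)\big).$$
A subgradient of $f(x,\cdot)$ at $x$ can be computed from $P_C(x)$. Hence the lower bounds also apply to subgradient methods.

**Algorithm 1.**

**Step 0:** Choose $Z_0\subset K$ with $|Z_0|=O(\varepsilon^{-n})$ such that for each $x\in K$ some $z\in Z_0$ satisfies
$$\|F^j(x)-F^j(z)\|\le\varepsilon/4,\qquad j=0,\dots,r. \tag{1}$$
For $x\in Z_0$, an index $j\in\{0,\dots,r\}$ and a unit vector $a$, define
$$E(x,j,a)=\{z\in K:\ \langle a,F^j(z)-F^j(x)\rangle>-3\varepsilon/4\}.$$

**Iteration $k=0,1,\dots$:** Choose $x_k\in Z_0$ maximizing
$$\operatorname{depth}_k(x)=\min_{j,a}|Z_k\cap E(x,j,a)|.$$
Compute $g_j=F^j(x_k)-T_j(F^j(x_k))$ for $j=0,\dots,r$. If $\|g_j\|\le\varepsilon$ for all $j$, return $x_k$. Otherwise take $j$ with $\|g_j\|>\varepsilon$ and set
$$Z_{k+1}=Z_k\setminus E(x_k,j,g_j/\|g_j\|).$$

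To analyse the algorithm, call a function $c(x)=\langle a,F^j(x)\rangle-\beta$ with $\|a\|=1$ a *cut of type $j$*. Let $H(\delta)$ be the least integer with the following property: every finite family of cuts whose maximum is at least $\delta$ on $K$ contains at most $H(\delta)$ cuts whose maximum is positive on $K$.

**Lemma 5** *Let $A\subseteq K$ be convex, and consider finitely many cuts whose maximum is at least $\delta$ on $A$. Suppose that each of them satisfies*
$$c<\delta\quad\text{on}\quad\operatorname{co}\{x\in A:c(x)\le0\}. \tag{2}$$
*Then at most $n+1$ of them have a positive maximum on $A$. Condition (2) holds if $c$ is within $\delta/3$ of a quasiconvex function on $A$.*

*Proof* The convex hulls in (2) have empty intersection, so Lemma 1 gives the first claim. If $\tilde c$ is quasiconvex and $|c-\tilde c|\le\delta/3$, then $\tilde c\le\delta/3$ on the hull, and hence $c\le2\delta/3$ there. □

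Covering $K$ by small convex sets shows in particular that $H(\delta)$ is finite.

**Lemma 6** *Algorithm 1 returns an $\varepsilon$-solution. Its number of calls is bounded both by $O(H(\varepsilon/2)\log(1/\varepsilon))$ and by $O((N(\varepsilon/4)+1)\log(1/\varepsilon))$.*

*Proof* Let $x^*$ be a solution, and let $z^*\in Z_0$ correspond to it in (1). If $\|g_j\|>\varepsilon$ and $a=g_j/\|g_j\|$, then (A3) or the projection inequality gives
$$\langle a,F^j(x^*)-F^j(x_k)\rangle\le-\|g_j\|<-\varepsilon.$$
Thus $z^*$ is never removed. If $\operatorname{depth}_k(x_k)\ge|Z_k|/M$ for every $k$, then $1\le|Z_k|\le e^{-k/M}|Z_0|$, so there are at most $1+M\log|Z_0|$ iterations. We find two admissible values of $M$.

Fix $k$. For each $x\in Z_0$ take $(j,a)$ attaining $\operatorname{depth}_k(x)$, and put
$$c_x(z)=\langle a,F^j(z)-F^j(x)\rangle+3\varepsilon/4.$$
Each $c_x$ is positive at no more than $\operatorname{depth}_k(x_k)$ points of $Z_k$. By (1),
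$$\max_{x\in Z_0}c_x\ge\varepsilon/2\quad\text{on }K. \tag{3}$$
Hence $M=H(\varepsilon/2)$ is admissible.

For the second bound, regard the inequalities $c_x\le0$ of type $j$ as linear inequalities in the variable $F^j(z)$. Let $D_j$ be their solution set, intersected with $K$ when $j=0$. If some $D_j$ is empty, Lemma 1 shows that $M=n+m+1$ is admissible.

Otherwise, run an optimal method for accuracy $\varepsilon/4$ on the sets $D_0,\dots,D_r$. Let $\hat x$ be its output, and add the $r+1$ calls at the points $F^j(\hat x)$. There are at most $R=N(\varepsilon/4)+r+1$ calls in all. By (3), some residual of $\hat x$ is at least $\varepsilon/2$.

Say that a call to $P_{D_j}$ at $y$, with reply $p$, *excludes* $z\in K$ if $\langle y-p,F^j(z)-p\rangle>0$. The instance with sets $\overline{\operatorname{co}}(D_j\cup\{F^j(z)\})$, $j=0,\dots,r$, is solvable. If no call excludes $z$, this instance produces the same replies for the same random choices, and the method fails on it. Each $z$ is therefore excluded with probability at least $2/3$. Consequently one call of some run excludes at least $2|Z_k|/(3R)$ points of $Z_k$.

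The open half-space defined by that call, intersected with $K$ if $j=0$, is convex and misses $D_j$. By Lemma 1, there are at most $n+m+1$ cuts $c_x$ such that each excluded point makes one of them positive. Thus $M=\frac32R(n+m+1)$ is admissible. □

We next relate the parameter number to curvature. For an analytic map $G:U\to\mathbb R^p$ and $\lambda\in\mathbb R^p$, write $\varphi_\lambda=\langle\lambda,G\rangle$. If $\nabla\varphi_\lambda(x)\ne0$, let $B(x,\lambda)$ be the restriction of the quadratic form $\nabla^2\varphi_\lambda(x)$ to $\nabla\varphi_\lambda(x)^\perp$. Let $\rho(G)$ be the largest rank of these forms, with $\rho(G)=0$ for constant $G$.

**Lemma 7** *Let $G$ be nonconstant and $\rho=\rho(G)$. There are $\lambda$ and a dense open set $\Omega\subseteq U$ such that, for every $x\in\Omega$:*

(i) *$\nabla\varphi_\lambda(x)\ne0$ and $\operatorname{rank}B(x,\lambda)=\rho$;*

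(ii) *$x$ lies on a fractional flat $Y(x)$ of codimension $\rho+1$, and $\varphi_\lambda$ is constant on $Y(x)\cap U$.*

*Moreover, $\nu(G)\le\rho+1$.*

*Proof* **Step 1: Choice of $\lambda$.** The bordered Hessian
$$\mathcal M(x,\lambda)=\begin{pmatrix}\nabla^2\varphi_\lambda(x)&\nabla\varphi_\lambda(x)\\ \nabla\varphi_\lambda(x)^T&0\end{pmatrix}$$
is linear in $\lambda$. Where $\nabla\varphi_\lambda(x)\neq0$, its rank is $2+\operatorname{rank}B(x,\lambda)$. By analyticity, the pairs $(x,\lambda)$ with nonzero gradient form a dense open set, and so do the pairs of maximal rank. The maximal rank is therefore $\rho+2$.

Fix $\lambda$ for which the set $\Omega$ of points satisfying (i) is nonempty. By analyticity again, $\Omega$ is open and dense. Write $\varphi=\varphi_\lambda$.

**Step 2: Construction of the flats.** On $\Omega$ put
$$q=1/\|\nabla\varphi\|,\qquad e=q\nabla\varphi,\qquad\sigma(x)=\langle e(x),x\rangle.$$
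The kernel of the derivative of $x\mapsto(\varphi(x),e(x))$ is the kernel of $B(x,\lambda)$. This map thus has constant rank $\rho+1$. Locally it is the composition of a submersion $x\mapsto t=(t_0,\dots,t_\rho)$ having connected fibres with an immersion, and we may take $t_0=\varphi$. The identity
$$d\sigma=\langle de,x\rangle+q\,d\varphi$$
shows that $\sigma$, like $e$, depends only on $t$. Comparing the coefficients of the $dt_i$, we obtain
$$\langle e(t),x\rangle=\sigma(t),\qquad\langle\partial_ie(t),x\rangle=\partial_i\sigma(t)\quad(1\le i\le\rho), \tag{4}$$
$$q(x)=\partial_0\sigma(t)-\langle\partial_0e(t),x\rangle. \tag{5}$$
The vectors $\partial_1e,\dots,\partial_\rho e$ are independent because $t\mapsto(t_0,e(t))$ is an immersion. They are also orthogonal to the unit vector $e$. So (4) defines a flat of codimension $\rho+1$, which contains the fibre as a relatively open subset. This flat is $Y(x)=x+\ker B(x,\lambda)$. By (5), $q$ is affine on the fibre. By analyticity, $\varphi$ is constant on $Y(x)\cap U$.

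**Step 3: The flats are fractional.** Let $v\ne0$ be tangent to the fibre at one of its points $x$. Differentiating the constant vector $q\nabla\varphi$ along $v$ shows that
$$w=(qv,\ dq(v))\in\ker\mathcal M(x,\lambda).$$
Let $V$ be the range of $\mathcal M(x,\lambda)$, and let $\mu\in\mathbb R^p$. The space $V\oplus\mathbb Rw$ has dimension $\rho+3$, so the form $\mathcal M(x,\lambda+s\mu)$ is singular on it for all $s$. Its determinant there is
$$s\,\det\big(\mathcal M(x,\lambda)|_V\big)\;w^T\mathcal M(x,\mu)w+O(s^2).$$
It follows that
$$0=w^T\mathcal M(x,\mu)w=q\,\big[q\,\nabla^2\varphi_\mu(v,v)+2\,dq(v)\,\langle\nabla\varphi_\mu,v\rangle\big].$$
Since $q$ is affine on the fibre, the bracket is the second derivative of $q\varphi_\mu$ along $v$. As $\mu$ is arbitrary, $qG$ is affine on the fibre. Lemma 4 now gives (ii).

**Step 4: Parametrization up to the singular points.** Choose a polytope $K'$ with $K\subseteq K'\subset U$, and write $P_{Y(x)}(y)=\Pi y+b$. For $x\in\Omega$, the pair $(\Pi,b)$ is determined by the analytic equations
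$$\Pi=\Pi^T=\Pi^2,\qquad\operatorname{tr}\Pi=n-\rho-1,\qquad b=x-\Pi x,$$
$$\Pi\nabla\varphi=0,\qquad(\|\nabla\varphi\|^2I-\nabla\varphi\nabla\varphi^T)\,\nabla^2\varphi\,\Pi=0.$$
Hence the triples $(x,\Pi,b)$ with $x\in\Omega\cap K'$ form a bounded semianalytic set, and the set $\mathcal Y$ of the pairs $(\Pi,b)$ is bounded and subanalytic. By (4), $\mathcal Y$ is covered by countably many smooth images of open subsets of $\mathbb R^{\rho+1}$. So $\dim\mathcal Y\le\rho+1$.

By Lemma 3, the closure of $\mathcal Y$ is an analytic image of a compact manifold of dimension at most $\rho+1$. Cover this manifold by finitely many closed coordinate cubes, and place them disjointly in $\mathbb R^{\rho+1}$. We obtain a Lipschitz map from a compact subset of $\mathbb R^{\rho+1}$ onto $\overline{\mathcal Y}$. Its restriction to the preimage of $\mathcal Y$ satisfies Definition 1, because $\Omega\cap K$ is dense in $K$. □

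All our lower bounds use the following construction. Fix $j\in\{0,\dots,r\}$ and all the sets $Q_l$ with $l\ne j$. Given points $z_1,\dots,z_S$ in the space of $Q_j$, with $S\ge2$ and with $z_i\in K$ if $j=0$, put
$$D=\operatorname{co}\{(z_i+z_l)/2:i\ne l\},\qquad D^i=\operatorname{co}(D\cup\{z_i\}).$$
*Instance $i$* is the one with $Q_j=D^i$. Every $y\in D^i$ is a convex combination
$$y=\sum_l\theta_lz_l\qquad\text{with }\theta_l\le1/2\text{ for all }l\ne i. \tag{6}$$

**Lemma 8** *Suppose that all $S$ instances are solvable, and that no point is an $\varepsilon$-solution of more than $S_0$ of them. Then $N(\varepsilon)\ge2S/3-S_0$. The bound holds even if the fixed sets are known to the method.*

*Proof* Let $p=P_D(y)$. Then $P_{D^i}(y)=p$ unless $\langle y-p,z_i-p\rangle>0$. This inequality holds for at most one $i$, since the midpoints belong to $D$.

Fix the random choices of a method making $R$ calls, and run it with $Q_j=D$. All but at most $R$ instances produce this same run, and its output is correct for at most $S_0$ of them. Averaging over the random choices gives $2S/3\le R+S_0$. □

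**Lemma 9** *Let $G=F^j$ for some $j\ge1$.*

(i) *If $\rho(G)\ge1$ and $d=\lceil\rho(G)/2\rceil$, then $N(\varepsilon)\ge c\,\varepsilon^{-d/2}$. This holds even when $Q_j$ is a suitable fixed half-space and the other output sets are whole spaces.*

(ii) *If $DG(x_0)v$ and $D^2G(x_0)(v,v)$ are linearly independent for some $x_0\in\operatorname{int}K$ and some $v$, then $N(\varepsilon)\ge c\,\varepsilon^{-1/2}$.*

*Proof* (i) Take $\lambda$ and $x_0\in\Omega\cap\operatorname{int}K$ from Lemma 7. After scaling and a change of sign, $\|\lambda\|=1$ and $B(x_0,\lambda)$ is negative definite on a subspace $W$ of dimension $d$. Put $\varphi=\varphi_\lambda$ and $Q_j=\{y:\langle\lambda,y\rangle\le\varphi(x_0)\}$.

On the flat $x_0+W+\mathbb R\nabla\varphi(x_0)$ use orthonormal coordinates $(t,s)\in\mathbb R^d\times\mathbb R$ centred at $x_0$, with the $s$-axis directed along the gradient. Near $x_0$ the level set of $\varphi$ is a graph $s=g(t)$, and $\nabla^2g(0)$ is positive definite. Choose $\alpha>0$ and a small cylinder $\{\|t\|\le t_0,\ |s|\le s_0\}\subset K$ containing the graph over its base, so that $g-\alpha\|t\|^2$ is convex and $\partial_s\varphi\ge\alpha$ there.

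Put $\eta=M\sqrt\varepsilon$ with $M$ a large constant. Choose $S\ge c\eta^{-d}$ points $t_l$ in the base at mutual distances at least $\eta$. Apply the construction above to the set $C=Q_0$, with $z_l=(t_l,g(t_l))$. The point $z_i$ solves instance $i$.

Let $x$ be an $\varepsilon$-solution of instance $i$, and write $y=P_{D^i}(x)=(\bar t,\bar s)$ as in (6). Then $\varphi(y)-\varphi(x_0)\le(1+\Lambda)\varepsilon$. Jensen's inequality and $\partial_s\varphi\ge\alpha$ give
$$\alpha\sum_l\theta_l\|t_l-\bar t\|^2\le\bar s-g(\bar t)\le c_1\varepsilon, \tag{7}$$
with $c_1$ independent of $M$. For large $M$ the sum is at most $\eta^2/64$. Hence the points $t_l$ within $\eta/4$ of $\bar t$ carry weight at least $3/4$. There is only one such point, and by (6) it is $t_i$.

The $W$-component of $x-x_0$ is therefore within $\eta/4+\varepsilon<\eta/2$ of $t_i$, which determines $i$. Lemma 8 applies with $S_0=1$.

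(ii) Let $C$ be a short segment through $x_0$ in the direction $v$, and let the output sets other than $Q_j$ be whole spaces. In $\mathbb R^{m_j}$, let $t$ and $s$ be the coordinates along the unit tangent and the principal normal of the arc $G(C)$ at $G(x_0)$. On this arc $s=g(t)$, where $g$ is smooth and $g-\alpha t^2$ is convex for some $\alpha>0$.

Apply the construction to $Q_j$, with points $z_l\in G(C)$ whose coordinates $t_l$ are $\eta$-separated. Every instance is solvable. If $x$ is an $\varepsilon$-solution of instance $i$, then $y=P_{D^i}(G(x))$ lies within $(1+\Lambda)\varepsilon$ of the arc. So its coordinates $(\bar t,\bar s)$ satisfy (7). As in (i), the $t$-coordinate of $G(x)$ determines $i$, and Lemma 8 applies. □

Two further lemmas describe the maps which escape both parts of Lemma 9.

**Lemma 10** *Suppose that $\rho(G)=0$ and that $DG(x)v$ and $D^2G(x)(v,v)$ are linearly dependent for all $x\in\operatorname{int}K$ and all $v$. Then $G$ is elementary.*

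*Proof* By analyticity the dependence holds on $U$. We may assume that $G$ is nonconstant.

*Case 1.* $DG$ has rank at least two somewhere. Put $\ell_i(v)=DG_i(x)v$ and $b_i(v)=D^2G_i(x)(v,v)$. We work in a ball on which, say, $\ell_1$ and $\ell_2$ are independent. The polynomial identities $\ell_1b_i=\ell_ib_1$ show that $b_1=2\omega\ell_1$ for a linear form $\omega$, analytic in $x$, and then that $b_i=2\omega\ell_i$ for every $i$. Thus
$$D^2G(v,w)=\omega(v)\,DG\,w+\omega(w)\,DG\,v. \tag{8}$$

Let $A(v,w)=\partial_w(\omega(v))-\omega(v)\omega(w)$. Using (8), compute $D^3G(v,v,w)$ both as $\partial_w(D^2G(v,v))$ and as $\partial_v(D^2G(v,w))$. When $DG\,v$ and $DG\,w$ are independent, the coefficients of $DG\,v$ give $2A(v,w)=A(w,v)$. Exchanging $v$ and $w$ yields $A(v,w)=0$. Such pairs are dense, so $A=0$.

In particular $\omega$ is closed, and $\omega=-dq/q$ for a positive function $q$ on the ball. Then $D^2q=-qA=0$, and (8) gives $D^2(qG)=0$. By Lemma 4, $G$ is linear-fractional on $U$.

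*Case 2.* $DG$ has rank at most one everywhere. Take $x$ and $v$ with $DG(x)v\ne0$. By the rank theorem, the image of a small neighbourhood of $x$ lies in the image of a short segment in the direction $v$. That image is a regular curve of zero curvature, so it lies on a line. By analyticity, $G=a+b\varphi$ on $U$.

Lemma 7 with $\rho=0$ provides, through each point of a dense set, a hyperplane on which $\varphi$ is constant within $U$. Taking limits of hyperplanes, we obtain one through every point of $U$. □

**Lemma 11** *If $G$ is elementary, then $K$ is a finite union of convex sets on each of which all the functions $\langle\lambda,G\rangle$ are quasilinear.*

*Proof* Only case (b) of Definition 2, with $\varphi$ nonconstant, needs proof. Call the hyperplanes in that definition *level hyperplanes*.

Suppose that two distinct level hyperplanes pass through $x\in U$. Choose $y_k\to x$ with $\varphi(y_k)\ne\varphi(x)$, and level hyperplanes $Y_k\ni y_k$. Passing to a subsequence, $Y_k$ converges to a hyperplane through $x$, which is transversal to at least one of the two. For large $k$, $Y_k$ meets that one inside $U$. This gives $\varphi(y_k)=\varphi(x)$, a contradiction. So the level hyperplane $Y(x)$ through $x$ is unique. It depends continuously on $x$, because limits of level hyperplanes through points tending to $x$ are level hyperplanes.

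Fix $x_0\in K$ and a normal vector $e$ of $Y(x_0)$. The analytic function $\psi(\tau)=\varphi(x_0+\tau e)$ is monotone on $[-\tau_0,0]$ and on $[0,\tau_0]$ for small $\tau_0>0$. For $x$ in a small ball $V$ about $x_0$, the hyperplane $Y(x)$ meets the normal line at a single point $x_0+\tau(x)e$, where $|\tau(x)|\le\tau_0$ and $\tau$ is continuous.

Two points with the same value of $\tau$ have the same level hyperplane, which contains the line through them. Hence $\tau$ is constant or injective on each segment in $V$, and so it is monotone there. The two sets $\{x\in V:\pm\tau(x)\ge0\}$ are therefore convex, and $\varphi=\psi\circ\tau$ is quasilinear on each. Compactness of $K$ completes the proof. □

We can now prove the main result.

**Theorem 1** *Under the assumptions (A1)–(A4), Algorithm 1 returns an $\varepsilon$-solution after $O((N(\varepsilon/4)+1)\log(1/\varepsilon))$ calls. Moreover:*

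(i) *Let $r=1$ and $\nu=\nu(F)$. Then Algorithm 1 makes $O(\varepsilon^{-\nu}\log(1/\varepsilon))$ calls. If $\nu\ge2$, then*
$$N(\varepsilon)\ge c\,\varepsilon^{-\lfloor\nu/2\rfloor/2},$$
*and this bound holds even when $Q$ is a suitable fixed half-space known to the method.*

(ii) *Let $r$ be arbitrary. If all the blocks $F^1,\dots,F^r$ are elementary, then Algorithm 1 makes $O(\log(1/\varepsilon))$ calls. Otherwise $N(\varepsilon)\ge c\,\varepsilon^{-1/2}$.*

*Proof* The first assertion is part of Lemma 6.

**Step 1: The upper bound in (i).** Take a family $Y_t$ as in Definition 1, and put $s=\delta/(3\Lambda)$ for small $\delta$. There are $O(s^{-\nu})$ parameters $t_i$ such that every $P_{Y_t}$ is within $s$ of some $P_i=P_{Y_{t_i}}$, uniformly on $K$. The closed convex sets
$$A_i=\{x\in K:\|x-P_i(x)\|\le s\}$$
cover a dense subset of $K$, and hence cover $K$.

On $A_i$ the map $F\circ P_i$ is linear-fractional and lies within $\delta/3$ of $F$. So every cut is within $\delta/3$ of a quasiconvex function on $A_i$. Applying Lemma 5 to each $A_i$ gives $H(\delta)=O(\delta^{-\nu})$, and Lemma 6 gives the bound.

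**Step 2: The lower bound in (i).** By Lemma 7, $\rho(F)\ge\nu-1\ge1$. Hence $\lceil\rho(F)/2\rceil\ge\lfloor\nu/2\rfloor$, and Lemma 9(i) applies.

**Step 3: Proof of (ii).** If all blocks are elementary, intersect the covers given by Lemma 11. We obtain finitely many convex sets which cover $K$ and on which all cuts are quasiconvex. By Lemma 5, $H(\delta)$ is bounded independently of $\delta$, and Lemma 6 applies. If some block is not elementary, then by Lemma 10 it satisfies the hypothesis of one of the two parts of Lemma 9. □

For boxes we obtain the announced converse to the assumption of [20].

**Corollary 1** *Let $F$ be analytic, and let $Q$ range over boxes. The following statements are equivalent.*

(i) *$N(\varepsilon)=o(\varepsilon^{-1/2})$.*

(ii) *$N(\varepsilon)=O(\log(1/\varepsilon))$.*

(iii) *$K$ is a finite union of convex sets on each of which all components of $F$ are quasilinear.*

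*Proof* Theorem 1(ii) and Lemma 11 show that (i) implies (iii). Lemmas 5 and 6 show that (iii) implies (ii), which clearly implies (i). □

## 4 Examples

The first two examples prove that the interval of exponents in Theorem 1(i) cannot be shortened. The third concerns a Nash model.

**Theorem 2** *Let $r=1$ and $\nu\ge1$.*

(i) *There are $K$ and an analytic $F$ with $\nu(F)=\nu$ for which Algorithm 1 makes $O(\varepsilon^{-\lfloor\nu/2\rfloor/2}\log(1/\varepsilon))$ calls.*

(ii) *For every $\gamma>0$ there are a box $K$ and an analytic $F$ with quasilinear components such that $\nu(F)=\nu$ and $N(\varepsilon)\ge c\,\varepsilon^{-(\nu-\gamma)}$. The bound holds even when $Q$ is a fixed linear subspace known to the method. The dimensions depend only on $\nu$ and $\gamma$.*

**Example 1 (Proof of Theorem 2(i))**

Let $n=\nu$, $p=\lceil n/2\rceil$, $d=\lfloor n/2\rfloor$ and $U=\mathbb R^p\times\mathbb R^d$. Define
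$$F(u,v)=\sum_{i=1}^pe^{u_i}-\sum_{l=1}^de^{v_l},$$
and let $K$ be a ball on which $F>0$.

We first check that $\nu(F)=n$. Since $U=\mathbb R^n$, the denominator on a fractional flat is constant, so $F$ is affine along every line in that flat. The functions $1$, $\tau$ and $e^{c\tau}$, $c\ne0$, are linearly independent. Hence, at each point of a fractional flat of positive dimension, some nonempty subsum of the $n$ terms of $F$ vanishes. The points where this happens form a closed nowhere dense set. In Definition 1 the one-point flats must therefore be dense in some ball, which requires $n$ parameters.

By Lemma 6, it remains to prove $H(\delta)=O(\delta^{-d/2})$. Take a finite family of cuts with maximum at least $\delta$ on $K$. Let $D\subseteq K$ be the convex set where all its cuts of type 0 are less than $\delta$. Each cut of type 1 is less than $\delta$ on a half-line of values of $F$. These half-lines and the interval $F(D)$ have empty intersection. By Lemma 1 in $\mathbb R$, either two cuts of type 1 suffice, or we can discard all but at most one cut $c$ of type 1 and keep the maximum at least $\delta$.

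In view of Lemma 5, it is enough to cover $K$ by $O(\delta^{-d/2})$ convex sets on which this one cut satisfies (2).

If $c=F-\beta$, confine $v$ to cubes of side $\theta\sqrt\delta$, with $\theta$ a small constant. Linearizing the terms in $v$ shows that $c$ is within $\delta/3$ of a convex function on each piece.

If $c=\beta-F$, we may assume $0<\beta\le\max_KF$, since otherwise (2) holds on $K$. Then
$$c=(e^\psi-1)\sum_ie^{u_i},\qquad\psi=\log\Big(\beta+\sum_le^{v_l}\Big)-u_1-\log\sum_ie^{u_i-u_1}.$$
The first two terms of $\psi$ are convex, and the last depends only on $p-1\le d$ differences. Confine these differences to cubes of side $\theta\sqrt\delta$. On each piece $\psi$ is within $O(\theta^2\delta)$ of a convex function. So $\psi\le O(\theta^2\delta)$ on the convex hull in (2), and (2) holds for small $\theta$. □

**Example 2 (Proof of Theorem 2(ii))**

For the operator below, the Hessians of the functions $\langle\lambda,F\rangle$ have at most $\nu$ negative eigenvalues. The cap construction of Lemma 9 therefore cannot give an exponent above $\nu/2$. We use instead a self-affine sequence in which, at each term, a hyperplane separates the earlier terms from the later ones with a large margin.

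**Lemma 12** *Let $b\ge2$ and $L\ge0$ be integers, and let $\tau=1/24$. There are triples $(p_i,\zeta_i,w_i)\in\mathbb R^b\times\mathbb R\times\mathbb R^b$, $1\le i\le b^L$, with $\|p_i\|_1\le1$, $|\zeta_i|\le\tau$ and $\|w_i\|_\infty\le1$, such that the numbers*
$$\Delta_{il}=\zeta_l-\zeta_i+\langle w_i,p_l-p_i\rangle$$
*satisfy $\operatorname{sign}(l-i)\,\Delta_{il}\ge\tau^{2L}$ whenever $i\ne l$.*

*Proof* For $L=0$ take the zero triple. Suppose that the triples are given for $L$. For $1\le a\le b$, let $e_a$ be the $a$-th unit vector and $W_a=(\operatorname{sign}(a'-a))_{a'=1}^b$. Order the pairs $(a,i)$ lexicographically and put
$$p_{(a,i)}=\tfrac12e_a+\tau p_i,\qquad w_{(a,i)}=\tfrac12W_a+\tau w_i,\qquad\zeta_{(a,i)}=\tau^2\zeta_i-\tfrac\tau2\langle W_a,p_i\rangle.$$
The three bounds persist. A direct computation gives $\Delta_{(a,i)(a,l)}=\tau^2\Delta_{il}$. For $a'\ne a$,
$$\Delta_{(a,i)(a',l)}=\tfrac14\operatorname{sign}(a'-a)+\tfrac\tau2\langle w_i,e_{a'}-e_a\rangle+\tau\langle w_{(a,i)},p_l-p_i\rangle+\big(\zeta_{(a',l)}-\zeta_{(a,i)}\big).$$
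The last three terms have absolute values at most $\tau$, $2\tau$ and $2\tau$. Since $\frac14-5\tau=\tau\ge\tau^{2(L+1)}$, the induction is complete. □

Fix $b$ and put $k=b+1$. The variable is $x=(u_a,v_a,y_a)_{a=1}^\nu$, with $u_a\in\mathbb R$ and $v_a,y_a\in\mathbb R^k$. Let $U=\{x:u_a>0\ \forall a\}$ and
$$K=\big([1,2]\times[-1,1]^k\times[-2,2]^k\big)^\nu,\qquad F(x)=\big(v_a,\ y_a/u_a\big)_{a=1}^\nu.$$
Let $Q$ be the subspace for which $F(x)\in Q$ means $v_a=y_a/u_a$ for all $a$. Every component of $F$ is a linear ratio and hence quasilinear. The operator is affine when $u_1,\dots,u_\nu$ are fixed, so $\nu(F)\le\nu$.

Take the triples of Lemma 12 with $L\ge1$, and put
$$S=b^L,\qquad\delta=576^{-L},\qquad u^i=1+i/S,\qquad v^i=(p_i,\zeta_i).$$
For $I\in\{1,\dots,S\}^\nu$, let $z_I\in K$ be the point whose $a$-th block is $(u^{I_a},v^{I_a},u^{I_a}v^{I_a})$. Then $F(z_I)\in Q$. Apply the construction preceding Lemma 8 to the set $C$ and these $S^\nu$ points.

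Let $x$ be an $\varepsilon$-solution of instance $I$. Write its projection onto $D^I$ as $\bar x=\sum_J\theta_Jz_J$, as in (6), and denote the blocks of $\bar x$ by $(\bar u_a,\bar v_a,\bar y_a)$. Since $\operatorname{dist}(F(\bar x),Q)\le(1+\Lambda)\varepsilon$, we have
$$\|\bar y_a-\bar u_a\bar v_a\|\le c_1\varepsilon, \tag{9}$$
with $c_1$ independent of $L$.

Fix $a$ and put $\vartheta_i=\sum_{J:J_a=i}\theta_J$. Then
$$\bar y_a-\bar u_a\bar v_a=\sum_i\vartheta_i(u^i-\bar u_a)v^i,\qquad\sum_i\vartheta_i(u^i-\bar u_a)=0.$$
Let $s=s_a$ be an index for which $u^s$ is nearest to $\bar u_a$. For $i\ne s$, the number $u^i-\bar u_a$ has the sign of $i-s$ and absolute value at least $1/(2S)$. Taking the scalar product with $(w_s,1)$ and using Lemma 12, we obtain
$$\langle(w_s,1),\ \bar y_a-\bar u_a\bar v_a\rangle=\sum_i\vartheta_i(u^i-\bar u_a)\Delta_{si}\ge(1-\vartheta_s)\frac{\delta}{2S}. \tag{10}$$

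Suppose that $\varepsilon\le c_2\delta/S$, where $c_2>0$ is small and independent of $L$. Since $\|(w_s,1)\|\le\sqrt k$, (9) and (10) give $1-\vartheta_s<1/(2\nu)$. This holds for every $a$, so the multi-index $J=(s_1,\dots,s_\nu)$ has weight $\theta_J>1/2$. By (6), $J=I$. Consequently
$$|u_a-u^{I_a}|\le\frac1{2S}+\varepsilon<\frac1S\qquad\text{for all }a,$$
and a given point $x$ is an $\varepsilon$-solution of at most $2^\nu$ instances. Lemma 8 yields
$$N(\varepsilon)\ge\tfrac23\,b^{\nu L}-2^\nu\qquad\text{whenever }\varepsilon\le c_2(576\,b)^{-L}.$$
Choosing the largest admissible $L$, we arrive at
$$N(\varepsilon)\ge c\,\varepsilon^{-\nu\log b/\log(576\,b)}.$$
For large $b$ the exponent exceeds both $\nu-\gamma$ and $\nu-1$. The upper bound in Theorem 1(i) then forces $\nu(F)=\nu$. □

**Example 3 (Jointly constrained Nash equilibrium models)**

In the electricity model of [20], $x_l$ is the output of plant $l$, and the joint constraints bound the shares
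$$F_i(x)=\frac{\sum_{l\in I_i}x_l}{\sum_{l=1}^nx_l},\qquad i=1,\dots,m.$$
Assume that the total output is positive on $K$, that the bifunction satisfies the hypotheses of Lemma 2, and that a constrained equilibrium exists. The shares have a common denominator, so $\nu(F)=0$. By Theorem 1, $O(\log(1/\varepsilon))$ calls suffice for any closed convex set $Q$ of admissible shares. The box assumption can thus be dropped in this model.

The situation changes when shares are measured in two regional markets. Take $K=[1,6]^4$, $U=(0,\infty)^4$ and
$$F(x)=\Big(\frac{x_1}{x_1+x_2},\ \frac{x_3}{x_3+x_4}\Big).$$
With separate bounds on the two shares, the complexity is still logarithmic by Corollary 1. As a single block, however, $F$ has rank two and no common affine denominator, so it is not elementary. Convex constraints which couple the two shares therefore require $\Omega(\varepsilon^{-1/2})$ calls in the worst case. On the flats $x_3+x_4=t(x_1+x_2)$, $1/6\le t\le6$, the operator is linear-fractional. Hence $\nu(F)=1$, and $O(\varepsilon^{-1}\log(1/\varepsilon))$ calls suffice.

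## 5 Conclusion

For an analytic operator and arbitrary closed convex output sets, the exponent of the oracle complexity of split feasibility lies between $\lfloor\nu/2\rfloor/2$ and $\nu$, and both ends are sharp. Logarithmic complexity occurs exactly for elementary operators. For boxes it is equivalent to piecewise quasilinearity of the components.

Algorithm 1 attains the optimal exponent for each analytic operator, but we have not found a formula for that exponent inside the interval. The algorithm also works with a net whose size is exponential in $n$, so our results concern oracle calls and not running time.

## References

1. Ariyawansa, K.A., Davidon, W.C., McKennon, K.D.: A characterization of convexity-preserving maps from a subset of a vector space into another vector space. J. Lond. Math. Soc. **64**, 179–190 (2001)
2. Basu, A., Oertel, T.: Centerpoints: a link between optimization and convex geometry. SIAM J. Optim. **27**, 866–889 (2017)
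3. Bierstone, E., Milman, P.D.: Semianalytic and subanalytic sets. Publ. Math. IHÉS **67**, 5–42 (1988)
4. Byrne, C.: Iterative oblique projection onto convex sets and the split feasibility problem. Inverse Probl. **18**, 441–453 (2002)
5. Censor, Y., Elfving, T.: A multiprojection algorithm using Bregman projections in a product space. Numer. Algorithms **8**, 221–239 (1994)
6. Combettes, P.L., Hirstoaga, S.A.: Equilibrium programming in Hilbert spaces. J. Nonlinear Convex Anal. **6**, 117–136 (2005)
7. Depetrini, D., Locatelli, M.: Approximation of linear fractional-multiplicative problems. Math. Program. **128**, 437–443 (2011)
8. Dudley, R.M.: Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory **10**, 227–236 (1974)
9. Flanders, H.: On spaces of linear transformations with bounded rank. J. Lond. Math. Soc. **37**, 10–16 (1962)
10. Gibali, A., Sabach, S., Voldman, S.: Non-convex split feasibility problems: models, algorithms and theory. arXiv:2010.04504 (2020)
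11. Griffiths, P., Harris, J.: Algebraic geometry and local differential geometry. Ann. Sci. Éc. Norm. Supér. **12**, 355–452 (1979)
12. Hartman, P., Nirenberg, L.: On spherical image maps whose Jacobians do not change sign. Am. J. Math. **81**, 901–920 (1959)
13. Hegedűs, T.: Generalized teaching dimensions and the query complexity of learning. In: Proceedings of COLT 1995, pp. 108–117 (1995)
14. Li, Z., Han, D., Zhang, W.: A self-adaptive projection-type method for nonlinear multiple-sets split feasibility problem. Inverse Probl. Sci. Eng. **21**, 155–170 (2013)
15. Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
16. Nie, J., Zhao, J.: The split feasibility problem with polynomials. arXiv:1707.09429 (2017)
17. Pirani, F.M.: DC decompositions and cutting-plane approximation: geometry and complexity. arXiv:2609.28319 (2026)
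18. Vavasis, S.A.: Approximation algorithms for indefinite quadratic programming. Math. Program. **57**, 279–311 (1992)
19. Xu, J., Chi, E.C., Yang, M., Lange, K.: An MM algorithm for split feasibility problems. arXiv:1612.05614 (2016)
20. Yen, L.H., Huyen, N.T.T., Muu, L.D.: A subgradient algorithm for a class of nonlinear split feasibility problems: application to jointly constrained Nash equilibrium models. J. Glob. Optim. **73**, 849–868 (2019)
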